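# A Counterexample and Corrected Error Bounds for Uniform-grid Discretization in Stochastic Control with Risk Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chow and Pavone [1] approximate a finite-horizon, risk-constrained control problem by placing the risk threshold on a grid of step $\Delta$. Their main theorem bounds the supremum-norm error by a constant times $\Delta$. We show that this theorem is false, so it has no proof at full strength: in an example with one state and three controls, every uniform grid has error at least 1. We then give short proofs of corrected bounds for the same algorithm. They assume finitely many states, finite control sets (or compact ones with continuous data), deterministic policies, and grids containing both ends of their interval. Over $N$ stages, the algorithm loses no more than a tightening of the threshold by $N\Delta$ would, and its error integrated over thresholds is $O(\Delta)$. On uniform grids, the supremum-norm error is $O(\Delta)$ at all stages exactly when the value functions are Lipschitz below the largest threshold. Finally, discretizing the cost instead of the threshold, an idea of McMahan, gives supremum-norm error at most $N\Delta$ with no Lipschitz hypothesis.

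## I. Introduction

In risk-constrained stochastic control, one minimizes an expected cost while a second stream of costs is held below a risk threshold. When risk is measured by composing one-step Markov risk measures [3], the problem can be solved by dynamic programming with the remaining threshold as an extra state variable [2]. The risk-neutral case is treated in [4]. The extra variable is continuous even when the underlying model is finite. Chow and Pavone [1] therefore discretize it, adapting the approach of [5]. Their main result [1, Theorem III.8] asserts that the value functions are then approximated uniformly, with error linear in the step size.

The aim of this paper is to determine what is true of that algorithm and to prove it simply. The asserted bound is false. A finite model has finitely many deterministic policies, so its optimal cost is a step function of the threshold. A grid that misses a jump makes an error as large as the jump.

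The ideas needed for a correction have a long history. Rounding one coordinate of a dynamic program is the basis of knapsack approximation schemes [6]. White [7] gave a recursion for sets of value vectors, and Mandow, Pérez de la Cruz and Pozas [8] studied a rounded version of it. The closest work concerns constrained reinforcement learning. For anytime constraints, McMahan and Zhu [9] observe that the value is discontinuous in the budget, and that rounding displaces the budget by at most the horizon times the step. McMahan obtains polynomial-time approximations for classes of recursively computable constraints by rounding either the objective [10] or the budget [11]. For a risk-constrained path problem, Zhou, Li and Zhu [12, Proposition B.2 and its discussion] also note that a budget displacement need not give a uniform error in the objective. We claim no novelty for these rounding ideas. We know of no earlier refutation or correction of the theorem in [1].

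Our approach is to follow the cost and the risk of a single policy through the rounding. In the setting of Section II, with grids containing both endpoints, this gives four results.

1. The theorem of [1] fails for every small step size in a one-state example (Proposition III.2).
2. The same algorithm has error linear in $\Delta$ when the error is measured as a displacement of the threshold, or integrated over thresholds (Theorem III.3).
3. On uniform grids, a linear supremum-norm bound holds at all stages if and only if the value functions are Lipschitz below the largest threshold (Corollary III.4).
4. A different algorithm, which places the grid on the cost as in [10], has a linear supremum-norm bound without that hypothesis (Theorem III.5).

The proofs use no result of [1] or [2]. They need no dual representation of risk measures, no set-valued or nonsmooth analysis, and no Bellman equation for the exact value function.

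Section II sets up the problem. Section III contains the algorithm, the counterexample and the error bounds. Section IV works out three examples, and Section V concludes.

## II. Preliminaries

### A. Notation

Inequalities between vectors are componentwise, and a scalar added to a vector is added to each component. For a function $V(y,r)$ and a vector $z$ indexed by states, $V[z]$ denotes the vector $y\mapsto V(y,z(y))$. We write $\operatorname{osc}(c)=\max c-\min c$.

### B. Markov decision processes

The state space $S$ is finite and the horizon is $N\ge1$. At state $x$, the controller chooses $u$ from a nonempty set $U(x)$. It incurs a cost $c(x,u)$ and a constraint cost $d(x,u)$, and moves to state $y$ with probability $Q(y\mid x,u)$. As in [1], policies are deterministic and may depend on the history.

### C. Dynamic, time-consistent risk measures

A Markov dynamic risk measure is a composition of one-step maps $\rho_k^{x,u}:\mathbb R^S\to\mathbb R$. We assume that these maps are monotone, vanish at $0$, and satisfy $\rho_k^{x,u}(z+a)=\rho_k^{x,u}(z)+a$ for $a\in\mathbb R$. The coherent risk measures of [1] have these properties. Put

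$$
\gamma^{x,u}(z)=c(x,u)+\sum_{y\in S}Q(y\mid x,u)z(y),\qquad
\alpha_k^{x,u}(z)=d(x,u)+\rho_k^{x,u}(z).
$$

We write $\gamma$ and $\alpha$ when $k,x,u$ are understood. For every $a\in\mathbb R$,

$$
z\le z'+a\quad\Longrightarrow\quad
\gamma(z)\le\gamma(z')+a\ \text{ and }\ \alpha(z)\le\alpha(z')+a. \tag{1}
$$

We call the model *finite* if every $U(x)$ is finite. This is the setting of [1]. More generally, we allow each $U(x)$ to be a compact metric space, with $c$, $d$, $Q$ and $\rho_k^{x,u}(z)$ continuous in $u$. By (1), $\gamma$ and $\alpha$ are then jointly continuous in $(u,z)$.

### D. Stochastic optimal control with risk constraints

Let $A_k(x)$ be the set of pairs (expected cost, risk) of policies started from $x$ at stage $k$. Such a policy consists of a first control and one continuation policy for each next state. Hence $A_N(x)=\{(0,0)\}$ and

$$
A_k(x)=\Bigl\{\bigl(\gamma^{x,u}(v'),\alpha_k^{x,u}(s')\bigr):\
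u\in U(x),\ (v'(y),s'(y))\in A_{k+1}(y)\ \ \forall y\Bigr\}. \tag{2}
$$

By induction these sets are nonempty and compact, and they are finite in a finite model. The value function is

$$
V_k(x,r)=\min\{v:(v,s)\in A_k(x),\ s\le r\},\qquad \min\emptyset=+\infty .
$$

It is nonincreasing in $r$.

Let $\underline R_k(x)$ be the least risk in $A_k(x)$. By (1) and (2),

$$
\underline R_k(x)=\min_{u\in U(x)}\alpha_k^{x,u}(\underline R_{k+1}). \tag{3}
$$

Fix $\rho_{\max}\ge\max d$ and $\epsilon\ge0$. Set $\overline R_N=0$, and $\overline R_k=(N-k)\rho_{\max}+\epsilon$ for $k<N$. The threshold interval is $\Phi_k(x)=[\underline R_k(x),\overline R_k]$. From (1), (3) and $d(x,u)+\overline R_{k+1}\le\overline R_k$ we get

$$
z(y)\in\Phi_{k+1}(y)\ \ \forall y\quad\Longrightarrow\quad \alpha_k^{x,u}(z)\in\Phi_k(x). \tag{4}
$$

In particular, every risk occurring in $A_k(x)$ lies in $\Phi_k(x)$. At stage $k$, the norm $\|\cdot\|_\infty$ is the supremum over $x\in S$ and $r\in\Phi_k(x)$.

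In [1], the last grid point $(N-k)\rho_{\max}+\epsilon$ is an admissible threshold update, but it lies just outside the threshold interval and is given no finite value. We include it in the interval and treat it like any other grid point. The counterexample below does not depend on this convention.

## III. Discretization of the Risk Thresholds

### A. Dynamic programming on a grid

A *grid of mesh at most* $\Delta$ is a finite set $G_k(x)\subseteq\Phi_k(x)$ that contains both endpoints and has consecutive points at most $\Delta$ apart. The *uniform grid of step* $\Delta$ consists of $\overline R_k$ and the points $\underline R_k(x)+i\Delta<\overline R_k$, $i=0,1,\dots$. For $r\in\Phi_k(x)$, let $\lfloor r\rfloor$ be the largest point of $G_k(x)$ not exceeding $r$.

The algorithm of [1] sets $V_N^D=0$ and

$$
V_k^D(x,r)=\min\Bigl\{\gamma^{x,u}\bigl(V_{k+1}^D[g']\bigr):\
u\in U(x),\ g'\in\prod_{y\in S}G_{k+1}(y),\
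\alpha_k^{x,u}(g')\le\lfloor r\rfloor\Bigr\}. \tag{5}
$$

The feasible set is compact, and it is nonempty by (3), so the minimum is attained. The function $V_k^D(x,r)$ is nonincreasing in $r$ and depends on $r$ only through $\lfloor r\rfloor$.

The next lemma passes from grid values to policies and back. Throughout, $\delta_k=(N-k)\Delta$.

**Lemma III.1.** *For grids of mesh at most $\Delta$, and all $k$ and $x$:*

*(a) For every $g\in G_k(x)$ there is $s\le g$ with $(V_k^D(x,g),s)\in A_k(x)$.*

*(b) For every $(v,s)\in A_k(x)$ there is $g\in G_k(x)$ with $g\le s+\delta_k$ and $V_k^D(x,g)\le v$.*

*Proof.* Both statements are trivial for $k=N$. Assume them at stage $k+1$.

(a) Let $(u,g')$ attain the minimum in (5) at $r=g$. By induction there is $s'\le g'$ with $(V_{k+1}^D(y,g'(y)),s'(y))\in A_{k+1}(y)$ for all $y$. By (2), $(V_k^D(x,g),\alpha(s'))\in A_k(x)$. By (1), $\alpha(s')\le\alpha(g')\le g$.

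(b) Write $(v,s)=(\gamma(v'),\alpha(s'))$ as in (2), with first control $u$. By induction there is a vector $g'$ of grid points with $g'\le s'+\delta_{k+1}$ and $V_{k+1}^D[g']\le v'$. By (4), we can round $\alpha(g')$ up to the nearest point $g\in G_k(x)$. Then $(u,g')$ is feasible in (5) at $r=g$, and (1) gives

$$
g\le\alpha(g')+\Delta\le s+\delta_k,\qquad
V_k^D(x,g)\le\gamma\bigl(V_{k+1}^D[g']\bigr)\le\gamma(v')=v. \qquad\blacksquare
$$

Part (a) says that following the minimizers in (5) gives a feasible policy whose cost is exactly $V_k^D$. In particular,

$$
V_k^D(x,r)\ \ge\ V_k(x,\lfloor r\rfloor)\ \ge\ V_k(x,r). \tag{6}
$$

### B. A counterexample to the uniform bound

Theorem III.8 of [1] concerns finite models with real-valued controls. It assumes that $c$, $d$ and $Q$ (the last in the $\ell^1$ norm) are Lipschitz in $u$, with constants $M_c$, $M_d$ and $M_q$. Its conclusion is

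$$
\|V_k^D-V_k\|_\infty\le 2\Delta\left(\frac{B(1-M_r^N)}{(1-M_r)^3}
+\frac{N(N-1)M_rM_qc_{\max}}{2(1-M_r)}-\frac{NB}{(1-M_r)^2}\right). \tag{7}
$$

Here $c_{\max}=\max|c|$, the constant $M_r$ comes from [1, Lemma III.4], and we have abbreviated $B=M_rM_qc_{\max}-M_c(1-M_r)$. For $N=2$, the bracket equals

$$
\frac{B(1+M_r)-2B}{(1-M_r)^2}+\frac{M_rM_qc_{\max}}{1-M_r}
=\frac{M_rM_qc_{\max}-B}{1-M_r}=M_c .
$$

So for two stages the asserted bound is $2M_c\Delta$, whatever the value of $M_r$.

**Proposition III.2.** *Take one state (omitted from the notation), $N=2$, $U=\{1,2,3\}$, the expectation as risk measure, and*

$$
(c(1),c(2),c(3))=(3,1,0),\qquad (d(1),d(2),d(3))=(0,1,\sqrt2).
$$

*The assumptions of [1] hold with $M_c=2$ and $M_d=M_q=1$. For uniform grids of step $\Delta$:*

*(a) $\|V_0^D-V_0\|_\infty\ge1$ for every $\Delta>0$. Thus (7) fails for all $\Delta<1/4$, and no bound tending to zero with $\Delta$ can replace it.*

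*(b) If $\Delta=2/m$ with $m$ odd, then $r=2$ is a grid point and $V_0^D(2)\ge V_0(2)+1$.*

*Proof.* The Lipschitz assumptions are immediate, and

$$
A_0=\{(6,0),\ (4,1),\ (3,\sqrt2),\ (2,2),\ (1,1+\sqrt2),\ (0,2\sqrt2)\}.
$$

(a) The function $V_0$ drops by at least 1 at each of the interior points $1$ and $\sqrt2$. These are not both multiples of $\Delta$, so one of them, say $a$, has $\lfloor a\rfloor<a$. By (6), $V_0^D(a)\ge V_0(\lfloor a\rfloor)\ge V_0(a)+1$.

(b) We have $V_0(2)=2$. By Lemma III.1(a), $V_0^D(2)\in\{2,3,4,6\}$ and $V_1^D$ takes values in $\{0,1,3\}$. So $V_0^D(2)=2$ would require the first control $u=2$ and an update $g'\in G_1$ with $V_1^D(g')=1$. The last equality forces $g'\ge1$, while feasibility forces $1+g'\le2$. Hence $g'=1$, which is not a multiple of $2/m$. $\blacksquare$

Part (b) shows that measuring the error only at grid points does not rescue (7). It also refutes the convergence at every threshold that is stated after the theorem in [1]. Forbidding the last grid point as an update could only increase $V_0^D$, so both parts hold under that convention too.

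The argument of [1] breaks at [1, Lemma III.4]. As it is used there, that lemma says that a control and update feasible at threshold $r$ lie within $M_r|r-\tilde r|$ of a pair feasible at $\tilde r$. At the last stage of our example, $u=2$ is feasible at $r=1$, whereas only $u=1$ is feasible at $\tilde r\in[0,1)$. The distance remains 1 as $\tilde r\uparrow1$.

### C. Error bound analysis

Let

$$
\omega_k=\sup_{x\in S,\ r\in\Phi_k(x)}\bigl(V_k(x,\lfloor r\rfloor)-V_k(x,r)\bigr).
$$

This measures how far the exact value function can drop within one grid cell. The following theorem replaces (7).

**Theorem III.3.** *In the setting of Section II, take any grids of mesh at most $\Delta$. Then, for all $k<N$ and $x\in S$:*

*(i) For all $r\in\Phi_k(x)$,*

$$
V_k(x,r)\le V_k^D(x,r)\le V_k\bigl(x,\,r-(N-k)\Delta\bigr),
$$

*where the right side is $+\infty$ if the tightened threshold is infeasible.*

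*(ii)* $\displaystyle\int_{\Phi_k(x)}\bigl|V_k^D(x,r)-V_k(x,r)\bigr|\,dr\le (N-k)^2\operatorname{osc}(c)\,\Delta$.

*(iii)* $\displaystyle\omega_k\le\|V_k^D-V_k\|_\infty\le\sum_{j=k}^{N-1}\omega_j$.

*Proof.* (i) The first inequality is (6). If $V_k(x,r-\delta_k)$ is finite, let $(v,s)$ attain it. Lemma III.1(b) gives a grid point $g\le s+\delta_k\le r$ with $V_k^D(x,g)\le v$. Since $V_k^D$ is nonincreasing, $V_k^D(x,r)\le v$.

(ii) Let $J^-$ and $J^+$ be the least and greatest costs in $A_k(x)$, so that $J^+-J^-\le(N-k)\operatorname{osc}(c)$. The function $f(r)=\min\{V_k(x,r),J^+\}$ is nonincreasing on $\mathbb R$. It equals $J^+$ to the left of $\Phi_k(x)$ and $J^-$ to the right. Lemma III.1(a) gives $V_k^D(x,\cdot)\le J^+$, so (i) yields

$$
0\le V_k^D(x,r)-V_k(x,r)\le f(r-\delta_k)-f(r),\qquad r\in\Phi_k(x).
$$

For large $T$, the integral in (ii) is therefore at most

$$
\int_{-T}^{T}\bigl(f(r-\delta_k)-f(r)\bigr)\,dr
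=\int_{-T-\delta_k}^{-T}f-\int_{T-\delta_k}^{T}f=\delta_k(J^+-J^-).
$$

(iii) The lower bound follows from (6). For the upper bound we propagate the error one stage at a time, as is also done in [1]. Put $e_k=\|V_k^D-V_k\|_\infty$, so that $e_N=0$. Let $(\gamma(v'),\alpha(s'))$, written as in (2), attain $V_k(x,\lfloor r\rfloor)$. Set $g'(y)=\lfloor s'(y)\rfloor\in G_{k+1}(y)$. Then $\alpha(g')\le\alpha(s')\le\lfloor r\rfloor$, and

$$
V_{k+1}^D[g']=V_{k+1}^D[s']\le V_{k+1}[s']+e_{k+1}\le v'+e_{k+1}.
$$

By (5) and (1),

$$
V_k^D(x,r)\le\gamma(v')+e_{k+1}=V_k(x,\lfloor r\rfloor)+e_{k+1}\le V_k(x,r)+\omega_k+e_{k+1}.
$$

Together with (6), this gives $e_k\le\omega_k+e_{k+1}$. Summing over the stages finishes the proof. $\blacksquare$

In a finite model, $V_k(x,\cdot)$ is a right-continuous step function with finitely many jumps, counting the one at $\underline R_k(x)$. By (i), $V_k^D(x,r)=V_k(x,r)$ unless a jump lies in $(r-\delta_k,r]$. So at each threshold other than a jump, the algorithm is exact for all sufficiently small $\Delta$.

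Part (iii) identifies the hypothesis missing from (7).

**Corollary III.4.** *In the setting of Section II, with uniform grids of step $\Delta$, the following are equivalent.*

*(a) There is a constant $K$ such that $\|V_k^D-V_k\|_\infty\le K\Delta$ for all $k<N$ and all sufficiently small $\Delta$.*

*(b) For each $k<N$ there is $L_k$ such that every $V_k(x,\cdot)$ is $L_k$-Lipschitz on $[\underline R_k(x),\overline R_k)$.*

*Under (b), for every $\Delta>0$,*

$$
\|V_k^D-V_k\|_\infty\le\Delta\sum_{j=k}^{N-1}L_j. \tag{8}
$$

*In a finite model, (b) holds if and only if every $V_k(x,\cdot)$ is constant on that interval.*

*Proof.* Under (b) we have $\omega_j\le L_j\Delta$, because $\overline R_j$ is itself a grid point. Theorem III.3(iii) gives (8), and hence (a).

Assume (a). Fix $f=V_k(x,\cdot)$ and $a<b$ in $[\underline R_k(x),\overline R_k)$. Being monotone, $f$ has at most countably many discontinuities. So there are arbitrarily small $\Delta<\overline R_k-b$ such that $f$ is continuous at every point $\underline R_k(x)+i\Delta$ with $i\ge1$. For such a step, each grid cell $[g,g+\Delta)$ meeting $[a,b]$ satisfies

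$$
f(g)-f(g+\Delta)=\lim_{r\uparrow g+\Delta}\bigl(f(g)-f(r)\bigr)\le\omega_k\le K\Delta,
$$

by Theorem III.3(iii). At most $(b-a)/\Delta+2$ cells meet $[a,b]$, so $0\le f(a)-f(b)\le K(b-a+2\Delta)$. Letting $\Delta\to0$ proves (b). The last statement holds because a Lipschitz step function on an interval is constant. $\blacksquare$

Condition (b) is asserted for every finite model in [1, Lemma III.5], with constants $M_{V,j}$. From it, [1] derives the estimate $\Delta\sum_{j=k}^{N-1}(M_{V,j}+M_{V,j+1})$. Whenever that assertion is valid, (8) recovers the estimate without the second summand.

### D. Discretizing the cost instead

A uniform bound without a Lipschitz hypothesis requires a change of algorithm. Following McMahan [10], we exchange the roles of cost and risk.

Let $\underline J_k(x)$ be the least cost in $A_k(x)$. Let $H_k(x)$ be a grid of mesh at most $\Delta$ on $[\underline J_k(x),(N-k)\max c]$, again containing both endpoints. Set $W_N=0$ and, for $h\in H_k(x)$,

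$$
W_k(x,h)=\min\Bigl\{\alpha_k^{x,u}\bigl(W_{k+1}[h']\bigr):\
u\in U(x),\ h'\in\prod_{y\in S}H_{k+1}(y),\ \gamma^{x,u}(h')\le h\Bigr\}. \tag{9}
$$

The approximate value function is

$$
\widetilde V_k(x,r)=\min\{h\in H_k(x):W_k(x,h)\le r\}.
$$

**Theorem III.5.** *In the setting of Section II, with cost grids of mesh at most $\Delta$, for all $k$, $x$ and $r\in\Phi_k(x)$,*

$$
0\le\widetilde V_k(x,r)-V_k(x,r)\le(N-k)\Delta .
$$

*Following the minimizers in (9) from $h=\widetilde V_k(x,r)$ gives a policy with risk at most $r$ and cost at most $\widetilde V_k(x,r)$.*

*Proof.* Properties (1) and (2) are symmetric in cost and risk. The analogues of (3) and (4) for $\gamma$ and the cost intervals follow from them as before. Recursion (9) is (5) with the two roles exchanged, so Lemma III.1 applies to it.

Let $(v,s)$ attain $V_k(x,r)$. Part (b) of the lemma gives $h\in H_k(x)$ with $h\le v+\delta_k$ and $W_k(x,h)\le s\le r$. This proves the upper bound. Part (a), applied at $h=\widetilde V_k(x,r)$, gives the stated policy, with risk $W_k(x,h)\le r$ and cost at most $h$. Its existence proves the lower bound. $\blacksquare$

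**Remark III.6.** In a finite model with at most $n$ points per grid, direct evaluation of (5) or (9) examines up to $|U(x)|\,n^{|S|}$ candidates at each grid point. Our bounds do not reduce this exponential dependence on $|S|$. Polynomial running time is obtained in [10], [11] for constraints that can also be evaluated recursively over successor states.

## IV. Numerical Examples

**The example of [1].** In [1, Section IV], the horizon is 3, and the two controls at state 1 have $(c,d)=(1,0.5)$ and $(3,0.4)$. Hence $V_2(1,r)=3$ for $0.4\le r<0.5$, and $V_2(1,r)=1$ for $r\ge0.5$. If the grid misses $0.5$, the error at this stage and state is 2 between $0.5$ and the next grid point, and zero elsewhere. Its supremum is 2 however fine the grid is, while its integral is at most $2\Delta$.

**Sharpness.** Take one state and two controls with $(c,d)=(1,0)$ and $(0,\eta)$, where $0<\eta<\Delta$. Use uniform grids with $\rho_{\max}=\Delta$ and $\epsilon=0$. Each use of the second control consumes $\eta$ of the threshold in the exact problem, but a whole grid step in (5). Thus $V_0$ falls from $N$ to $0$ by unit jumps at $\eta,2\eta,\dots,N\eta$, while $V_0^D$ does so at $\Delta,2\Delta,\dots,N\Delta$.

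The last jump is displaced by $N(\Delta-\eta)$, and the integrated error is $(\Delta-\eta)N(N+1)/2$. Letting $\eta\to0$ shows that, over all models, the displacement in Theorem III.3(i) is optimal and the constant in (ii) is optimal within a factor of 2.

**A Lipschitz case.** Take one state, $U=[0,1]$, $c(u)=1-u$ and $d(u)=u$. Then $V_k(r)=\max\{N-k-r,0\}$ for $r\ge0$, so (8) applies with $L_j=1$. For $N=1$ the error is positive, whereas the right side of (7) is identically zero. The particular constant in (7) therefore cannot be retained even in this Lipschitz example.

## V. Conclusion

The supremum-norm error bound of [1] is false under its stated assumptions. With grids containing both endpoints, the algorithm nevertheless returns feasible policies, and its error is linear in the step both as a displacement of the threshold and in integral norm. A linear supremum-norm bound on uniform threshold grids requires Lipschitz value functions, while a grid on the cost achieves one without that requirement. Several simultaneous constraints and infinite horizons are natural extensions that we have not treated.
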